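# Resilient Consensus with Cross-checked Multi-hop Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider synchronous resilient consensus in a fixed directed network with at most $f$ malicious nodes, which may falsify values but must broadcast them identically to all neighbors. Only scalar states are transmitted, they are relayed along paths of at most $l$ hops, and the normal states must stay within their initial range. Yuan and Ishii showed that their multi-hop weighted mean subsequence reduced (MW-MSR) algorithm succeeds on graphs that are $(f+1,f+1)$-robust with $l$ hops. We give a weaker graph condition that is necessary for every deterministic update rule in this model, even one with unbounded memory. The condition is sufficient for a memoryless local rule that uses the same messages as MW-MSR but compares the relayed copies of each state before trimming. For every $l\ge2$, there are undirected graphs on which this rule tolerates $f$ malicious nodes while MW-MSR tolerates only $\lfloor f/2\rfloor$, and no larger gap is possible. If $f$ nodes are linked in both directions to all others, the rule succeeds with two hops whenever flooding does. We also determine exactly when MW-MSR succeeds, and show that robustness with $l$ hops is not necessary for it in general.

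## I. Introduction

Consensus protocols underlie synchronization, estimation and optimization in networks, and one compromised agent can steer an ordinary averaging protocol to any value. Resilient consensus asks the normal agents to agree within the range of their initial states although up to $f$ agents misbehave. Two kinds of adversaries are usually distinguished. A Byzantine node may tell each neighbor something different. A malicious node may also lie, but all of its neighbors hear the same broadcast.

The standard tools are the mean subsequence reduced (MSR) algorithms, which discard extreme values before averaging and go back to [1]. For Byzantine nodes their limits are known. Vaidya, Tseng and Liang [2] found the tight graph condition for one-hop communication, and Su and Vaidya [3] found it for $l$ hops. The latter condition is necessary for every memoryless rule and is attained by trimming based on message covers.

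For malicious nodes, the two extreme cases are understood. With one hop, the weighted MSR algorithm succeeds exactly on $(f+1,f+1)$-robust graphs [4]. With unrestricted flooding, Khan et al. gave tight conditions for binary consensus in undirected [5] and directed [6] graphs. For the range in between, Yuan and Ishii [7] introduced the MW-MSR algorithm. Their main theorem [7, Theorem 5.1] states that it succeeds under synchronous updates if and only if the graph is $(f+1,f+1)$-robust with $l$ hops. To our knowledge this remains the best condition for the problem, and later work treats it as tight [8, Table 1], [9]. Its necessity part, however, concerns only one algorithm.

This paper determines what an arbitrary deterministic update rule can achieve in the synchronous model of [7], where only states are relayed and the normal states must remain in their initial range. The contributions are as follows.

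1. We define *$f$-cross-robustness with $l$ hops* and prove that it is necessary for every such rule, whatever its memory or knowledge of the graph. A memoryless local rule, the *cross-checked MSR (CC-MSR) algorithm*, converges geometrically on every graph with this property (Theorem 5.1).
2. The new condition is strictly weaker than that of [7] for all $f\ge1$ and $l\ge2$. Wherever CC-MSR tolerates $f$ malicious nodes, MW-MSR tolerates $\lfloor f/2\rfloor$, and on some undirected graphs it tolerates no more (Theorem 6.1).
3. If $f$ nodes are linked in both directions to all others, CC-MSR with two hops attains the flooding condition of [6]. The number $f$ of such nodes cannot be reduced. For fixed $f\ge2$, MW-MSR can need a number of hops linear in the network size on these graphs (Theorem 6.2).
4. We find the exact condition for MW-MSR itself (Theorem 5.2). An eight-node graph shows that the "only if" part of [7, Theorem 5.1] fails for $f=1$, $l=2$. The "if" part follows from our results.

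Several ingredients come from earlier work. Message covers are due to [3], and our convergence proof adapts the shrinking-set argument of [4], [7]. The impossibility proofs use indistinguishable executions, as in [6], [10]. Comparing relayed copies is also an established idea, used for fault detection in [5], [11] and for filtering in [12]. Closest to our test is that of Sakavalas, Tseng and Vaidya [13], who reject a guessed fault set when two copies that avoid it disagree. We also compare copies that have passed *through* a suspected node. This is sound only under broadcast, and it is the source of the gain.

Section II fixes the model. Sections III and IV present the algorithm and the graph condition, and Section V proves the main theorem. Section VI compares the condition with earlier ones, and Section VII concludes.

## II. Preliminaries and Problem Formulation

### A. Network Model

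Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and no loops. If $(j,i)\in E$, then $j$ is an in-neighbor of $i$. An undirected edge stands for both directed edges.

The nodes of a path are distinct, and its first node is its *source*. A path *meets* a set if it has a node in that set, and *avoids* the set otherwise. Paths ending at $i$ are *independent* if no two share a node other than $i$. We write $(P,v)$ for the path $P$ extended by the node $v$.

### B. Multi-hop Communication

Fix $l\ge1$. A *relay path* is a path with between $1$ and $l$ nodes, and $\mathcal P$ denotes the set of relay paths. At each time $k=0,1,\dots$, the last node of each $P\in\mathcal P$ broadcasts a real value $w_k(P)$ tagged with $P$. A normal node $v$ broadcasts its state and forwards other values unchanged:

$$
w_k(v)=x_v[k],\qquad w_k(P,v)=w_k(P). \tag{1}
$$

Let $\mathcal P_i$ consist of the one-node path $(i)$ and all relay paths that avoid $i$ and end at an in-neighbor of $i$. Node $i$ observes $w_k$ on $\mathcal P_i$. Thus, as in [7], it has its own state and one value for each path of at most $l$ hops that ends at $i$.

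An *update rule* is any family of deterministic functions

$$
x_i[k+1]=g_{i,k}\big(w_0|_{\mathcal P_i},\dots,w_k|_{\mathcal P_i}\big). \tag{2}
$$

The functions may depend on the whole graph. The memoryless rules of [3], [7] are special cases. It is the restriction (1) that gives $l$ its meaning, since nodes with memory and arbitrary messages could implement flooding.

### C. Threat Model

**Definition 2.1.** In the *$f$-total malicious model*, an unknown set $A\subsetneq V$ with $|A|\le f$ is malicious, and all other nodes are normal. The malicious nodes choose $w_k(P)$ arbitrarily for every relay path $P$ that ends in $A$. They may collude and have full knowledge of the execution.

As in [7], path tags cannot be altered. As in [3], [5], a missing value is replaced by a fixed default, so silence amounts to broadcasting that default. None of the attacks constructed below uses silence.

### D. Resilient Asymptotic Consensus

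Let $m[k]$ and $M[k]$ be the smallest and largest normal states at time $k$, and let $\Delta[k]=M[k]-m[k]$.

**Definition 2.2.** An update rule *achieves resilient consensus* if the following hold for all initial states, all admissible sets $A$ and all malicious behaviors.

1. *Safety:* $x_i[k]\in[m[0],M[0]]$ for every normal node $i$ and every $k$.
2. *Agreement:* the normal states converge to a common limit.

## III. Cross-checked MSR Algorithm

Two copies of a value are identical up to the last broadcast they share, even if a malicious node made that broadcast. If they arrive with different values, one of them was altered later. We now make this precise.

**Definition 3.1.** The *fork* of two relay paths $P,Q$ with the same source is the set of nodes that occur in $P$ or in $Q$ after their longest common initial segment.

For $F\subseteq V$, let $P^F$ be the initial segment of $P$ ending at its last node in $F$. If $P$ avoids $F$, let $P^F$ be the one-node path at its source. For paths with the same source,

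$$
P^F=Q^F\iff \text{the fork of }P\text{ and }Q\text{ is disjoint from }F. \tag{3}
$$

Indeed, let $T$ be their longest common initial segment. If the fork is disjoint from $F$, then $P^F=T^F=Q^F$. Conversely, if $P^F=Q^F$, this segment lies within $T$, and neither path has a node of $F$ after it.

A function $w$ on $\mathcal P$, with values in any set, is *$F$-faithful* if $w(P,v)=w(P)$ whenever $(P,v)\in\mathcal P$ and $v\notin F$. Equivalently, $w(P)=w(P^F)$ for all $P$. By (1), each $w_k$ is $A$-faithful.

**Definition 3.2.** A *candidate set* at node $i$ is a set $F\subseteq V\setminus\{i\}$ with $|F|\le f$. It is *plausible* for $w$ if it intersects the fork of every two paths $P,Q\in\mathcal P_i$ that have the same source and satisfy $w(P)\ne w(Q)$.

**Lemma 3.1.** Let $F$ be a candidate set at $i$.

(a) If $w$ is $F$-faithful, then $F$ is plausible for $w$.

(b) Suppose that $F$ is plausible for $w$ and that $w(P)=c$ for every $P\in\mathcal P_i$ avoiding $F$. Then some $F$-faithful function $w'$ agrees with $w$ on $\mathcal P_i$ and has $w'(v)=c$ for all $v\notin F$.

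*Proof.* Part (a) follows from (3). For (b), set $w'(P)=w(Q)$ if some $Q\in\mathcal P_i$ has $Q^F=P^F$, and set $w'(P)=c$ otherwise. By (3) and plausibility, the choice of $Q$ does not matter. The function $w'$ agrees with $w$ on $\mathcal P_i$, and it is $F$-faithful because $w'(P)$ depends only on $P^F$. If $v\notin F$, every $Q$ with $Q^F=(v)$ avoids $F$, so $w'(v)=c$. ∎

> **Algorithm 1: CC-MSR with parameter $f$.** At time $k$, each normal node $i$ does the following.
>
> 1. It exchanges values according to (1).
> 2. With $F$ ranging over the candidate sets at $i$ that are plausible for $w_k$, it computes
> $$
> \overline y_i[k]=\min_F\ \max_{P\in\mathcal P_i,\ P\text{ avoids }F}w_k(P),\qquad
> \underline y_i[k]=\max_F\ \min_{P\in\mathcal P_i,\ P\text{ avoids }F}w_k(P). \tag{4}
> $$
> 3. It sets $x_i[k+1]=\big(\underline y_i[k]+\overline y_i[k]\big)/2$.

Step 2 is well defined, since $A$ is plausible by Lemma 3.1(a) and $(i)$ avoids every candidate set. Only nodes within $l$ hops of $i$ affect (4), so local knowledge of the graph suffices.

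For $y\ge x_i[k]$, we have $\overline y_i[k]\le y$ exactly when at most $f$ nodes hit all forks of disagreeing copies and all paths with values above $y$. Each of these sets has at most $2l$ nodes. The standard method of branching on a set not yet hit therefore evaluates (4) in $(2l)^f\,\mathrm{poly}(l,|\mathcal P_i|)$ operations.

For comparison, we recall the MW-MSR algorithm of [7]. Among the messages with values above $x_i[k]$, node $i$ discards as many as possible from the top down, subject to one candidate set meeting all discarded paths. It treats the values below $x_i[k]$ symmetrically and averages the rest, including its own. For MW-MSR, we define $\overline y_i[k]$ and $\underline y_i[k]$ by (4) with $F$ ranging over *all* candidate sets.

**Lemma 3.2.** Let $\alpha=1/2$ for CC-MSR and $\alpha=1/|\mathcal P|$ for MW-MSR. Under either algorithm, every normal node satisfies

$$
m[k]\le\underline y_i[k]\le x_i[k]\le\overline y_i[k]\le M[k], \tag{5}
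$$

$$
(1-\alpha)\underline y_i[k]+\alpha\overline y_i[k]\le x_i[k+1]\le\alpha\underline y_i[k]+(1-\alpha)\overline y_i[k]. \tag{6}
$$

*Proof.* The inner inequalities of (5) hold because $(i)$ avoids every candidate set. For the outer ones, take $F=A$ in (4) and note that a path avoiding $A$ carries a normal state. For CC-MSR, (6) is step 3.

For MW-MSR, let $y$ be the largest retained value. One candidate set meets all paths with values above $y$, so $\overline y_i[k]\le y$. If the inequality were strict, then $y>x_i[k]$ and one candidate set would meet all paths with values at least $y$. More messages could then have been discarded. Hence $y=\overline y_i[k]$, and likewise the smallest retained value is $\underline y_i[k]$. Each retained message has weight at least $\alpha$, which gives (6). ∎

**Example 3.1.** Let $f=l=2$. Take an undirected cycle on nodes $1,\dots,8$, and add two nodes $u,v$ adjacent to all others. Nodes $1,\dots,4$ start at $0$, and nodes $5,\dots,8$ start at $1$. Nodes $u$ and $v$ are malicious and put $0$ and $1$, respectively, in all their messages.

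Under MW-MSR no normal node ever moves. At node $4$, for instance, the set $\{5,v\}$ meets every path carrying the value $1$. However, node $4$ observes $w_0(5)=1$ and $w_0(5,u)=0$, and the fork of these paths is $\{u\}$. Every plausible set therefore contains $u$ and cannot contain both $5$ and $v$. Under CC-MSR we get $\overline y_4[0]=1$ and $x_4[1]=1/2$.

## IV. Cross-robustness with Multi-hop Communication

In Example 3.1, node $u$ could pass the test at node $4$ by relaying the state of node $5$ correctly. But node $1$ would then hear that value as well. Our graph condition records how such obligations propagate between observers.

**Definition 4.1.** A *scenario* consists of

- a set $A\subseteq V$ with $|A|\le f$;
- a map $\sigma:V\setminus A\to\{0,*,1\}$ for which $L=\sigma^{-1}(0)$ and $R=\sigma^{-1}(1)$ are nonempty;
- a candidate set $F_i$ at each node $i\in L\cup R$.

Two relay paths with the same source are *linked* if their fork is disjoint from $A$, or if, for some $i\in L\cup R$, both lie in $\mathcal P_i$ and their fork is disjoint from $F_i$.

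Each path $(v)$ with $v\notin A$ receives the *mark* $\sigma(v)$. For $i\in L\cup R$, each path in $\mathcal P_i$ that avoids $F_i$ receives the mark $\sigma(i)$. A path may receive several marks.

**Definition 4.2.** A *conflict* is a sequence $P_0,\dots,P_r$ with $r\ge0$ in which consecutive paths are linked and some mark of $P_0$ differs from some mark of $P_r$. The graph is *$f$-cross-robust with $l$ hops* if every scenario has a conflict.

This is a finite condition on $G$, $f$ and $l$. In Example 3.1, take $A=\{u,v\}$, let $\sigma$ be the initial state, and let $F_4=\{5,v\}$ and $F_1=\{8,v\}$. The path $(5)$ has mark $1$. Node $4$ links it to $(5,u)$, which receives mark $0$ from node $1$. This is a conflict.

In proofs it is easier to work with certificates of failure.

**Definition 4.3.** Let $|A|\le f$, and let $\lambda:\mathcal P\to\{0,*,1\}$ be an $A$-faithful labeling. Put

$$
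V_c=\{v\in V:\lambda(v)=c\}\quad(c=0,1),\qquad L=V_0\setminus A,\qquad R=V_1\setminus A .
$$

The pair $(A,\lambda)$ is a *weak stalemate* if $L$ and $R$ are nonempty and each $i\in L\cup R$ has a candidate set $F_i$ such that

$$
\lambda(P)=\lambda(i)\quad\text{for every }P\in\mathcal P_i\text{ avoiding }F_i. \tag{7}
$$

It is a *stalemate* if each $F_i$ can also be chosen plausible for $\lambda$.

**Lemma 4.1.** A graph is $f$-cross-robust with $l$ hops if and only if it has no stalemate.

*Proof.* Suppose that a scenario has no conflict. Each connected component of the link relation then carries at most one distinct mark. Label its paths by that mark, or by $*$ if it has none. The fork of $P$ and $(P,v)$ is $\{v\}$, so this labeling is $A$-faithful. The marks give $\lambda(v)=\sigma(v)$ for $v\notin A$ and give (7). The links created by $i$ make $F_i$ plausible. Hence we have a stalemate.

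Conversely, a stalemate defines a scenario with $\sigma(v)=\lambda(v)$. By (3) and plausibility, linked paths have equal labels. Every mark of a path equals its label, so there is no conflict. ∎

Restricting a stalemate to shorter relay paths gives a stalemate. Cross-robustness is therefore preserved when $l$ increases.

## V. Synchronous Network

### A. A Tight Condition for All Update Rules

The following is our main result.

**Theorem 5.1.** Let $f\ge0$ and $l\ge1$, and let the nodes of a directed graph $G$ communicate synchronously as in (1). Under the $f$-total malicious model, the following are equivalent.

(i) Some update rule (2) achieves resilient consensus.

(ii) $G$ is $f$-cross-robust with $l$ hops.

(iii) CC-MSR with parameter $f$ achieves resilient consensus.

When these hold, CC-MSR satisfies $\Delta[k+n-1]\le(1-2^{-n})\Delta[k]$ for all $k$.

*Proof.* Clearly (iii) implies (i).

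*(Necessity: (i) implies (ii).)* Suppose that $G$ has a stalemate $(A,\lambda)$, and take any rule that satisfies safety. We construct an execution without agreement.

Let $A$ be the malicious set. Each $i\in L\cup R$ starts at $\lambda(i)$, and the other normal nodes start at $1/2$. For $s\in V$, define $\phi_{k,s}(0)=0$ and $\phi_{k,s}(1)=1$. Let $\phi_{k,s}(*)$ be $x_s[k]$ if $s\notin A$ and $1/2$ if $s\in A$. For each relay path $P$ that ends in $A$, the malicious nodes broadcast

$$
w_k(P)=\phi_{k,s}(\lambda(P)),\qquad s\text{ the source of }P. \tag{8}
$$

We show by induction that $x_i[k]=\lambda(i)$ for all $i\in L\cup R$ and all $k$. Assume this at all times $t\le k$. At these times, (8) also holds for the one-node paths at normal nodes. Since $w_t$ and $\lambda$ are both $A$-faithful, it holds for all relay paths.

Fix $i\in L\cup R$ and put $c=\lambda(i)$. By (8), paths with the same source and the same label have the same value. Hence $F_i$ is plausible for each $w_t$ with $t\le k$. By (7), the paths in $\mathcal P_i$ that avoid $F_i$ have value $c$. Let $w'_t$ be the function obtained from $w_t$ by Lemma 3.1(b).

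Now take a second execution, in which $F_i$ is the malicious set and all other nodes start at $c$. At each time $t\le k$, the nodes of $F_i$ broadcast according to $w'_t$. By safety, all normal states in this execution equal $c$ at all times. Since $w'_t$ is $F_i$-faithful, the values broadcast at time $t$ are exactly those of $w'_t$.

Node $i$ thus has the same observations up to time $k$ in both executions. By (2), $x_i[k+1]=c$ in the first execution too. This completes the induction, and agreement fails because $L$ and $R$ are nonempty.

*(Sufficiency: (ii) implies (iii).)* By Lemma 3.2, the intervals $[m[k],M[k]]$ are nested, which gives safety.

Fix $k$ with $\Delta[k]>0$. Write $m=m[k]$, $M=M[k]$ and $\epsilon_t=\alpha^t\Delta[k]/2$. For $t\ge0$, define the disjoint sets

$$
L_t=\{i\notin A:x_i[k+t]<m+\epsilon_t\},\qquad
R_t=\{i\notin A:x_i[k+t]>M-\epsilon_t\}.
$$

If $i\in L_{t+1}$, then (5) and (6) give

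$$
m+\alpha\big(\overline y_i[k+t]-m\big)\le x_i[k+t+1]<m+\alpha\epsilon_t .
$$

Together with the symmetric estimate, this yields

$$
\overline y_i[k+t]<m+\epsilon_t\ \ (i\in L_{t+1}),\qquad
\underline y_i[k+t]>M-\epsilon_t\ \ (i\in R_{t+1}). \tag{9}
$$

By (5), it follows that $L_{t+1}\subseteq L_t$ and $R_{t+1}\subseteq R_t$.

Suppose that $L_{t+1}=L_t\ne\emptyset$ and $R_{t+1}=R_t\ne\emptyset$. Define

$$
\lambda(P)=\begin{cases}0,& w_{k+t}(P)<m+\epsilon_t,\\ 1,& w_{k+t}(P)>M-\epsilon_t,\\ *,&\text{otherwise.}\end{cases}
$$

The label is a function of the value. Hence $\lambda$ is $A$-faithful, and every set plausible for $w_{k+t}$ is plausible for $\lambda$. The sets $L,R$ of Definition 4.3 are $L_t,R_t$. Let $F_i$ attain $\overline y_i[k+t]$ in (4) for $i\in L_t$, and let it attain $\underline y_i[k+t]$ for $i\in R_t$. Then (9) gives (7). So $(A,\lambda)$ is a stalemate, contrary to (ii) and Lemma 4.1.

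Therefore $|L_t|+|R_t|$ decreases strictly as long as both sets are nonempty. This sum starts at no more than $n$, so $L_{n-1}$ or $R_{n-1}$ is empty. It follows that

$$
\Delta[k+n-1]\le\Delta[k]-\epsilon_{n-1}=\big(1-\alpha^{n-1}/2\big)\Delta[k].
$$

With $\alpha=1/2$ this is the stated bound. The nested intervals shrink to a point, which proves agreement. ∎

In this model, then, memory, clocks and global knowledge of the graph do not enlarge the class of networks on which consensus is possible.

### B. The Exact Condition for MW-MSR

**Theorem 5.2.** In the setting of Theorem 5.1, MW-MSR with parameter $f$ achieves resilient consensus if and only if $G$ has no weak stalemate.

*Proof. (Necessity.)* Given a weak stalemate, use the initial states above and the attack (8). If the nodes of $L\cup R$ hold their labels at time $k$, then (8) holds for all relay paths at that time. For $i\in L\cup R$, taking $F=F_i$ in (4) and using (5) and (7) gives $\underline y_i[k]=\overline y_i[k]=\lambda(i)$. By (6) and induction, these nodes never move.

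*(Sufficiency.)* Repeat the sufficiency proof of Theorem 5.1 with $\alpha=1/|\mathcal P|$. The sets attaining (4) are now arbitrary candidate sets, so the labeling constructed there is a weak stalemate, which is excluded by hypothesis. ∎

During this attack, all copies that avoid $F_i$ already agree. A consistency test confined to those copies would therefore not break a weak stalemate.

## VI. Discussions on Cross-robustness

Throughout this section, $1\le f<n$.

### A. Relations to Known Conditions

We first recall the conditions of [7] and [6].

*Robustness* [7]. Given $F\subseteq V$ and disjoint nonempty sets $V_0,V_1$, let $Z_c$ consist of the nodes of $V_c$ that have $f+1$ independent paths of at most $l$ hops from outside $V_c$ with no intermediate node in $F$. The graph is *$(f+1,f+1)$-robust with $l$ hops* if, for all such sets with $|F|\le f$, we have $Z_0=V_0$, or $Z_1=V_1$, or $|Z_0|+|Z_1|\ge f+1$.

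*Condition NC* [6]. Whenever $|F|\le f$ and $V_0,V_1$ are disjoint sets with $V_0\setminus F$ and $V_1\setminus F$ nonempty, there is $c\in\{0,1\}$ such that $V_c\setminus F$ has at least $f+1$ distinct in-neighbors outside $V_c$.

We use two published facts.

- By [6, Theorem 5.2], NC is equivalent to the following *condition SC*. Let $|F|\le f$, and split $V$ into two parts, neither contained in $F$. Then in at least one part, every node outside $F$ has $f+1$ independent paths from the other part with no intermediate node in $F$.
- With unrestricted broadcast messages, binary consensus is solvable exactly under NC [6, Theorems 4.2 and 5.2]. In undirected graphs, it is solvable exactly when the minimum degree is at least $2f$ and the graph is $(\lfloor3f/2\rfloor+1)$-connected [5, Theorems 4.1 and 5.1]. These two requirements are thus the undirected form of NC.

**Proposition 6.1.** Each of the following statements implies the next.

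(a) $G$ is $(f+1,f+1)$-robust with $l$ hops.

(b) $G$ has no weak stalemate.

(c) $G$ is $f$-cross-robust with $l$ hops.

(d) $G$ satisfies NC.

For $l=1$, (a)–(c) are equivalent. For $l\ge n-1$, (b)–(d) are equivalent.

*Proof.* We begin with an observation. In a weak stalemate, no $i\in L\cup R$ has $f+1$ independent paths of at most $l$ hops that have no intermediate node in $A$ and whose sources have labels other than $\lambda(i)$. Otherwise one of these paths would avoid $F_i$. With $i$ deleted, it would lie in $\mathcal P_i$ and carry the label of its source, contrary to (7).

*(a) implies (b).* Given a weak stalemate, apply (a) to $V_0,V_1$ with $F=A$. Each of the three alternatives gives a node of $Z_0\cup Z_1$ outside $A$, contradicting the observation.

*(b) implies (c).* This follows from Lemma 4.1.

*(c) implies (d).* We express the attack of [6] as a labeling. Let $F,V_0,V_1$ violate NC, and put $A=F\cap(V_0\cup V_1)$. Let $B_c$ be the set of in-neighbors of $V_c\setminus A$ outside $V_c$, so that $|B_c|\le f$.

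Label the nodes of $V_c$ by $c$ and all other nodes by $*$. Extend the labeling recursively by

$$
\lambda(P,v)=\begin{cases}\lambda(P),&v\notin A,\\ \mu_c(P),&v\in A\cap V_c,\end{cases}
\qquad\text{where}\quad
\mu_c(P)=\begin{cases}\lambda(P^{B_c}),&P\text{ meets }B_c,\\ c,&\text{otherwise.}\end{cases}
$$

Then $\lambda$ is $A$-faithful. We claim that $\lambda=\mu_c$ on all relay paths ending in $V_c\cup B_c$. This is immediate for paths ending in $B_c$ and for one-node paths in $V_c$. For a path $(P,v)$ with $v\in V_c$, we have $\mu_c(P,v)=\mu_c(P)$. If $v\in A$, the claim holds by definition. If $v\notin A$, then $P$ ends in $V_c\cup B_c$, and the claim follows by induction on the length.

For $i\in V_c\setminus A$, every path in $\mathcal P_i$ ends in $V_c\cup B_c$. The value $\mu_c(P)$ depends only on $P^{B_c}$ and equals $c$ when $P$ avoids $B_c$. Hence $F_i=B_c$ is plausible by (3) and satisfies (7). This gives a stalemate.

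*The case $l=1$.* Let $V_0,V_1$ violate (a), and put $A=Z_0\cup Z_1$. Label $V_c$ by $c$ and all other nodes by $*$. For $i\in V_c\setminus A$, let $F_i$ consist of its at most $f$ in-neighbors outside $V_c$. Each source has only one relay path, so plausibility is automatic and we have a stalemate.

*The case $l\ge n-1$.* Suppose that NC holds and that there is a weak stalemate. Apply SC with $F=A$ to $V_0$ and $V\setminus V_0$. The paths it provides contradict the observation at a node of $L$ or at a node of $R$. ∎

For other values of $l$, even (a) and (b) can differ.

**Example 6.1.** Let $f=1$ and $l=2$. Nodes $1,2,3$ form a complete digraph and have no other in-neighbors. The remaining edges are given in the table.

| Node | In-neighbors | Three independent paths from smaller nodes |
|---|---|---|
| 4 | 1, 2, 3 | (1,4), (2,4), (3,4) |
| 5 | 6, 7, 8 | (1,7,5), (2,8,5), (4,6,5) |
| 6 | 4, 5, 7 | (4,6), (5,6), (1,7,6) |
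| 7 | 1, 5, 6 | (1,7), (5,7), (6,7) |
| 8 | 2, 5, 6 | (2,8), (5,8), (6,8) |

Take $F=\{7\}$, $V_0=\{1,2,3\}$ and $V_1=\{4,\dots,8\}$. Among the paths of at most two hops from $V_0$ with no intermediate node in $F$, exactly one ends at each of $5,7,8$, and all those ending at $6$ pass through $4$. Hence $Z_0=\emptyset$ and $Z_1=\{4\}$, and the graph is not $(2,2)$-robust with two hops.

Suppose that it has a weak stalemate. If $L$ meets $\{1,2,3\}$, then two of these nodes have label $0$ by (7). The same holds for $R$ with label $1$. By symmetry, we may therefore assume that $L$ avoids $\{1,2,3\}$. Let $i$ be the smallest node of $L$. One of its three listed paths avoids $A\cup F_i$. By (7) and faithfulness, the source of that path is a smaller node of $L$, a contradiction.

By Theorem 5.2, MW-MSR achieves resilient consensus on this graph. So the "only if" part of [7, Theorem 5.1] does not hold as stated. Its proof makes $Z_0\cup Z_1$ malicious, although the paths were counted relative to a possibly different set $F$.

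### B. The Number of Tolerated Malicious Nodes

We say that an algorithm *tolerates $t$* if, with parameter $t$, it achieves resilient consensus under the $t$-total malicious model.

**Theorem 6.1.**

(a) If some update rule (2) with $l$ hops achieves resilient consensus on $G$ under the $f$-total malicious model, then MW-MSR with $l$ hops tolerates $\lfloor f/2\rfloor$ on $G$.

(b) For all $f\ge1$ and $l\ge2$, there is an undirected graph with $O(f^2l)$ nodes on which CC-MSR tolerates $f$ with two or more hops, while MW-MSR with $l$ hops tolerates no number above $\lfloor f/2\rfloor$. This graph is not $(f+1,f+1)$-robust with $l$ hops.

The constructions here and in the next subsection use the following undirected graph $H(t,q)$. A *chain* consists of $2lq$ layers of $2f+1$ nodes each, with every node adjacent to all nodes of the neighboring layers. Take two chains $Y,Y'$ with layers $Y_p,Y'_p$ for $1\le p\le2lq$. Add disjoint *bridges* $S_1,\dots,S_q$ of $t$ nodes each, and join every node of $S_j$ to all of $Y_{2lj}\cup Y'_{2lj}$.

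A node of a chain is within $l-1$ layers of at most one layer attached to a bridge. Looking at the last edge by which a path enters the chain gives the following property.

**(B)** For each chain node $i$, there is a bridge $S(i)$ that meets every path of at most $l$ hops in $H(t,q)$ leading to $i$ from outside its chain.

*Proof of Theorem 6.1.* (a) Suppose that MW-MSR does not tolerate $\lfloor f/2\rfloor$. Theorem 5.2 gives a weak stalemate $(A,\lambda)$ for that parameter. Let $\lambda'(P)$ be $0$, $1$ or $*$ according as the source of $P$ lies in $L$, in $R$ or elsewhere. This labeling is $\emptyset$-faithful, and every candidate set is plausible for it.

For $i\in L\cup R$, the set $A\cup F_i$ has at most $f$ nodes and does not contain $i$. If $P\in\mathcal P_i$ avoids it, then the source $s$ of $P$ lies outside $A$ and satisfies $\lambda(s)=\lambda(P)=\lambda(i)$. Hence $\lambda'(P)=\lambda'(i)$. So $(\emptyset,\lambda')$ is a stalemate for the parameter $f$, contrary to Theorem 5.1.

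(b) Put $t=\lfloor f/2\rfloor+1$ and $q=f+t+1$, so that $t\le f<2t$. Add to $H(t,q)$ a set $U$ of $t$ nodes, each adjacent to all of $S_j\cup Y_{2lj}$ for every $j$. The graph has $O(f^2l)$ nodes.

*MW-MSR fails.* Let $A=U$, and give label $0$ to every relay path that meets $U$. Label the other paths $0$, $1$ or $*$ according as their source lies in $Y$, in $Y'$ or in a bridge. This labeling is $A$-faithful, with $L=Y$ and $R=Y'$. Take $F_i=S(i)$.

For $i\in Y$, a path in $\mathcal P_i$ with nonzero label avoids $U$ and starts outside $Y$, so it meets $S(i)$ by (B). For $i\in Y'$, a path in $\mathcal P_i$ with label other than $1$ has a node outside $Y'$. The last such node lies in a bridge, and (B) applies to the remainder of the path.

We therefore have a weak stalemate for every parameter at least $t$. Theorem 5.2 and Proposition 6.1 give the two negative claims.

*CC-MSR succeeds.* Suppose that there is a stalemate for the parameter $f$ with two hops. If a node of $L$ is adjacent to a whole layer, then by (7) at least $f+1$ nodes of that layer have label $0$. One of them lies outside $A$ and hence in $L$.

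Every node is adjacent to some whole layer. Repeating the argument, we obtain a chain in which every layer meets $L$ and has a majority labeled $0$. In the same way, some chain has a majority labeled $1$ in every layer. The two chains differ, and after exchanging $0$ and $1$ if necessary they are $Y$ and $Y'$, respectively.

Each bridge node now has at least $f+1$ neighbors labeled $1$, so it is not in $L$. At least $q-f=t+1$ bridges $S_j$ are disjoint from $A$, and all nodes of these bridges have nonzero labels.

For each such $j$, choose $i_j\in L\cap Y_{2lj}$. By (7), $S_j\subseteq F_{i_j}$. Since $|S_j\cup U|=2t>f$, some $u_j\in U$ lies outside $F_{i_j}$. For $s\in S_j$, the paths $(s)$ and $(s,u_j)$ lie in $\mathcal P_{i_j}$ and have fork $\{u_j\}$. Plausibility gives

$$
\lambda(s,u_j)=\lambda(s)\ne0\qquad(s\in S_j). \tag{10}
$$

Since $|U|=t$, two of these indices $j\ne j'$ have $u_j=u_{j'}=u$. For $s\in S_{j'}$, the path $(s,u)$ lies in $\mathcal P_{i_j}$ and has nonzero label by (10). As $u\notin F_{i_j}$, (7) forces $s\in F_{i_j}$. Thus $F_{i_j}$ contains $S_j\cup S_{j'}$, which has $2t>f$ nodes, a contradiction.

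The graph is therefore $f$-cross-robust with two or more hops, and Theorem 5.1 applies. ∎

### C. The Case of Networks with Hubs

A *hub* is a node with edges to and from every other node, such as a base station. Hubs are not trusted, and all of them may be malicious.

**Theorem 6.2.**

(a) Let $G$ be a directed graph with at least $f$ hubs. Then CC-MSR with two hops tolerates $f$ if and only if $G$ satisfies NC. For undirected $G$, this means minimum degree at least $2f$ and connectivity at least $\lfloor3f/2\rfloor+1$.

(b) For every $l\ge2$, some undirected graph with $f-1$ hubs satisfies NC but is not $f$-cross-robust with $l$ hops.

(c) For all $f\ge2$ and $l\ge2$, some undirected graph with $f$ hubs and $O(f^2l)$ nodes satisfies NC, while MW-MSR with $l$ hops does not tolerate $f$ on it.

*Proof.* (a) Necessity follows from Theorem 5.1 and Proposition 6.1. For sufficiency, suppose that $(A,\lambda)$ is a stalemate with two hops. Let $B$ be the set of in-neighbors of $L$ outside $V_0$. We show that $|B|\le f$. The symmetric bound for $R$ then shows that $A,V_0,V_1$ violate NC.

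Fix a set $U$ of exactly $f$ hubs. If some $u\in U$ lies in $L$, then $B\subseteq F_u$ by (7), and we are done. So assume that $U\cap L=\emptyset$, and define

$$
U_0=U\cap V_0,\qquad T_i=U\setminus F_i\ \ (i\in L),\qquad
D_u=\{s\in B\setminus U:\lambda(s,u)\ne0\}\ \ (u\in U_0).
$$

For $i\in L$, $u\in U$ and $s\in B\setminus U$, both $(u)$ and $(s,u)$ lie in $\mathcal P_i$. We obtain three facts for every $i\in L$.

1. By (7), $T_i\subseteq U_0$, and $D_u\subseteq F_i\setminus U$ for $u\in T_i$. Moreover, $|F_i\setminus U|\le f-|F_i\cap U|=|T_i|$.
2. For distinct $u,u'\in T_i$, the paths $(s,u)$ and $(s,u')$ have fork $\{u,u'\}$. By plausibility, $D_u=D_{u'}$.
3. Let $s\in B\setminus U$ be an in-neighbor of $i$. Then $s\in F_i\setminus U$ by (7), so $T_i\ne\emptyset$ by fact 1. For $u\in T_i$, the paths $(s)$ and $(s,u)$ have fork $\{u\}$. Hence $\lambda(s,u)=\lambda(s)\ne0$, that is, $s\in D_u$.

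Partition $U_0$ into classes of hubs with the same set $D_u$. By fact 2, each nonempty $T_i$ lies within one class, which we call *used*. By fact 1, the common set $D_u$ of a used class has no more elements than the class itself. By fact 3, these sets together cover $B\setminus U$. Summing over the used classes gives $|B\setminus U|\le|U_0|$. Since $|B\cap U|\le f-|U_0|$, we conclude that $|B|\le f$.

For (b) and (c), add a set $U$ of hubs to $H(1,2f)$. After fewer than $2f$ nodes are deleted, each chain remains connected and some bridge node survives. Every surviving bridge node or hub still has neighbors in both chains. The graph is thus $2f$-connected, and it satisfies NC because $2f\ge\lfloor3f/2\rfloor+1$.

(b) Let $|U|=f-1$ and $A=\emptyset$. Label each relay path $0$, $1$ or $*$ according as its source lies in $Y$, in $Y'$ or elsewhere. Every candidate set is plausible, and $F_i=U\cup S(i)$ satisfies (7) by (B). This is a stalemate.

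(c) Let $|U|=f$ and $A=U$. Split $U$ into sets $U^0$ and $U^1$ of sizes $\lfloor f/2\rfloor$ and $\lceil f/2\rceil$. Give label $c$ to a relay path whose last hub lies in $U^c$, and label the paths that avoid $U$ as in (b).

Take $F_i=U^1\cup S(i)$ for $i\in Y$ and $F_i=U^0\cup S(i)$ for $i\in Y'$. These sets have at most $\lceil f/2\rceil+1\le f$ nodes and satisfy (7) by (B). This is a weak stalemate, and Theorem 5.2 applies. ∎

For instance, a cycle of any length with two added hubs is $4$-connected. By part (a), CC-MSR with two hops tolerates two malicious nodes on all of these graphs, including the one in Example 3.1.

## VII. Conclusion

For synchronous relaying of states over at most $l$ hops, we have characterized the networks on which some deterministic update rule achieves resilient consensus against $f$ malicious nodes. A memoryless local rule attains this limit by cross-checking the messages that MW-MSR already receives. It can double the number of tolerated adversaries, and it matches flooding with two hops when the network has $f$ hubs.

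The cross-check relies on copies of one broadcast being exactly equal. Our results therefore do not cover noisy links or the asynchronous model with delays of [7]. Extending them to those settings, and finding further graph classes on which cross-robustness is easy to verify, are left for future work.
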